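# Linear approximation of separable convex constraints in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order cone in dimension $n$ can be approximated with accuracy $\epsilon$ by the projection of a polyhedron with $\mathcal O(n\log\frac1\epsilon)$ inequalities. Glineur, who sharpened this construction of Ben-Tal and Nemirovski, observed that it appears to depend on the symmetry of the disc. We prove the same bound for every bounded set defined by a constraint $\sum_i f_i(x_i)\le1$, where the $f_i$ are arbitrary nonnegative closed convex functions vanishing at the origin, provided that $n\ge(1/\epsilon)^{C/\sqrt\epsilon}$. The functions may all be different, and the constants do not depend on them. The order of the bound is optimal in the worst case, and some condition on $n$ is necessary.

We also show that symmetry in the coordinates does not suffice. For small $\epsilon$ and $n\ge1/\epsilon$, the worst-case number of inequalities for norms invariant under permutations and sign changes is $n^{\Theta(1/\sqrt\epsilon)}$.

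**Keywords.** polyhedral approximation, separable convex optimization, second-order cone, extended formulation, symmetric norm.

## 1 Introduction

A convex constraint can be handed to a linear solver once it has been replaced by a polyhedron. Auxiliary variables often reduce the number of inequalities this requires, which motivates the following measure.

**Definition 1.1.** *A polyhedron has* size *at most $m$ if it is a linear image of a set defined by $m$ linear inequalities and any number of linear equalities, with real coefficients. It is an $\epsilon$*-approximation *of a convex set $K\ni0$ if it contains $K$ and is contained in $(1+\epsilon)K$.*

Ben-Tal and Nemirovski [BTN01] showed that, for $n\ge2$ and $\epsilon\le\frac12$, the smallest $\epsilon$-approximation of the Euclidean ball in $\mathbb R^n$ has size $\Theta(n\log\frac1\epsilon)$. This is equivalent, by homogenization, to the same statement for the second-order cone. Glineur [Gli00, Theorem 2.4] improved their construction and gave explicit constants. Both constructions decompose the ball into discs and fold each disc along its axes of symmetry.

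Glineur closes his report by asking whether other convex sets can be treated similarly, with a view to linearizing problems such as $l_p$-norm optimization. He points to the loss of symmetry as the likely obstacle. We study this question for the following class.

**Definition 1.2.** *A* separable set *is a bounded set of the form*
$$K=\Big\{x\in\mathbb R^n\ \Big|\ \sum_{i=1}^nf_i(x_i)\le1\Big\},$$
*where each $f_i:\mathbb R\to[0,+\infty]$ is closed and convex, with $f_i(0)=0$.*

Examples are the sets $\sum_i|x_i|^{p_i}\le1$ with real exponents $p_i\ge1$, and the unit balls of all Musielak–Orlicz norms. No smoothness is assumed.

The standard linearization replaces each $f_i$ by a maximum of tangents [TS05, VDHL17]. Its cost per variable is a power of $\frac1\epsilon$ times $\log\frac n\epsilon$. Shitov's extensions of arbitrary $\nu$-gons with $\mathcal O(\nu^{2/3})$ inequalities [Shi14] lower the exponents in this cost. A power of $\frac1\epsilon$ is nevertheless unavoidable for a single arbitrary function (see Section 3.2).

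Our main result, Theorem 2.1, is that the terms become exponentially cheaper when many of them are linearized together. If $n\ge(1/\epsilon)^{C/\sqrt\epsilon}$, every separable set has an $\epsilon$-approximation of size $\mathcal O(n\log\frac1\epsilon)$. We know of no earlier bound for this class that is linear in $n$, even for a fixed small $\epsilon$.

We then consider *symmetric norms*, i.e. norms invariant under permutations and sign changes of the coordinates. The embedding of Andoni et al. [ANN+17, Theorem 4.2] gives approximations of their unit balls of size $n^{\mathcal O(\epsilon^{-1}\log(1/\epsilon))}$. Theorem 3.2 lowers this exponent to $\mathcal O(\epsilon^{-1/2})$ and proves a matching lower bound, for small $\epsilon$ and $n\ge1/\epsilon$.

Section 2 constructs the approximation of separable sets. Section 3 contains the lower bounds, and Section 4 discusses what remains open. All constants, including those hidden in $\mathcal O(\cdot)$, are absolute.

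## 2 Approximating separable sets

### 2.1 Principle

We view the right-hand side of the constraint as a budget shared among the variables. The construction has three ingredients.

a. **Decomposition.** The amount of budget that one variable can receive is divided into $\mathcal O(\log\frac1\epsilon)$ ranges.

b. **Sorting.** On the lowest range, the functions have few possible shapes. Variables with the same shape can be sorted and then replaced by a smaller number of averages.

c. **Aggregation.** Only a small fraction of the variables can reach a higher range. We then impose only certain sums of the tangent inequalities, taken over different variables. Most terms of these sums are close to zero, so a violated inequality can rarely be concealed by the others.

Throughout this section $\eta>0$ is smaller than a suitable absolute constant. It will eventually be a constant multiple of $\epsilon$.

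### 2.2 A first approximation

We call *profile* a concave nondecreasing function $g:\mathbb R_+\to\mathbb R_+$. Every profile satisfies
$$g(ts)\le t\,g(s)\qquad\text{for all }t\ge1,\ s\ge0.\tag{2.1}$$
To a family of profiles $g=(g_1,\dots,g_N)$ we associate the convex set
$$E(g)=\Big\{(x,r)\in\mathbb R^N\times\mathbb R\ \Big|\ \exists s\in\mathbb R^N_+:\ \sum_is_i\le r,\quad x_i\le g_i(s_i)\ \ \forall i\Big\}.$$

Let $K$ be a separable set and $N=2n$. Denote by $G=(G_1,\dots,G_N)$ the profiles
$$s\mapsto\max\{t\ge0\mid f_i(\pm t)\le\min(s/N,1)\},$$
which are finite because $K$ is bounded. Let
$$K^+=\{u\in\mathbb R_+^N\mid(u,N)\in E(G)\}.$$
For $a,b\ge0$ we have $f_i(a-b)\le f_i(a)+f_i(-b)$. Hence $K$ is the image of $K^+$ under the linear map $(u^+,u^-)\mapsto u^+-u^-$, and it is enough to approximate $K^+$. We may assume that no $G_i$ vanishes identically: such a profile can be replaced by $\min(s,1)$ if we add the equality $u_i=0$.

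Let $t_*$ be the largest integer power of $1+\eta$ not exceeding $\eta$. We call *grid points* the numbers $t_*(1+\eta)^j$, $j\ge0$. Let $g_i$ be the piecewise linear function that vanishes at $0$ and interpolates $G_i$ at the grid points. It is a profile with at most $L=\mathcal O(\frac1\eta\log\frac N\eta)$ pieces, and it is constant from the first grid point $\ge N$ onwards. Rounding $s$ up to a grid point shows that
$$g_i(s)\le G_i(s)\le g_i\big((1+\eta)s+\eta\big).\tag{2.2}$$

By (2.1) and (2.2), the set of $u\ge0$ with $(u,(1+2\eta)N)\in E(g)$ is a $2\eta$-approximation of $K^+$. It has size $\mathcal O(NL)$. Our task is to replace the factor $L$ by $\log\frac1\eta$.

### 2.3 Counting profiles

We use Bronshtein's entropy bound [Bro76] in the following form. The concave 2-Lipschitz functions from $[1,2]$ to $[1,4]$ can be partitioned into $\exp(\mathcal O(\eta^{-1/2}))$ classes of diameter at most $\eta$ in the uniform norm.

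**Lemma 2.1.** *There is a constant $\kappa\ge1$ with the following property. For each integer $J\ge1$, the profiles $h$ with $h(1)=1$ can be partitioned into at most $2^{\kappa J/\sqrt\eta}$ classes, so that any two members $h,\tilde h$ of a class satisfy $h\le(1+\eta)\tilde h$ on $[1,2^J]$.*

*Proof.* Let $\ell_j=\lfloor\log_2h(2^j)\rfloor$. We have $\ell_0=0$ and, by (2.1), $\ell_{j+1}-\ell_j\in\{0,1\}$. The function $t\mapsto2^{-\ell_j}h(2^jt)$ is concave and 2-Lipschitz on $[1,2]$, with values in $[1,4]$. Record its Bronshtein class and the increment $\ell_{j+1}-\ell_j$ for each $0\le j<J$. Since these functions are at least 1, an absolute error $\eta$ is a relative error of at most $\eta$. □

### 2.4 Decomposition

Let $\gamma=\sqrt\eta/(8\kappa)$. For the rest of Section 2 we assume that
$$N^\gamma\ge\eta^{-101}.\tag{2.3}$$
Let $T_0$ be the largest grid point not exceeding $N^\gamma$. For $w\ge1$, let $T_w$ be the largest grid point not exceeding $T_{w-1}^{17/16}$. We stop at the first index $W$ with $T_W\ge N$.

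We have $T_0\ge\max(\eta^{-100},N^{\gamma/2})$ and $T_w\ge T_{w-1}^{21/20}$. Therefore
$$W=\mathcal O\Big(\log\frac1\eta\Big),\qquad\text{and in particular }W\eta\le1.\tag{2.4}$$

We now cut each profile at these points:
$$g_i^0(s)=g_i(\min(s,T_0)),\qquad g_i^w(s)=g_i\big(\min(T_{w-1}+s,\,T_w)\big)-g_i(T_{w-1})\quad(1\le w\le W).$$
For all nonnegative $s^0,\dots,s^W$ with sum at most $s$, we have
$$\sum_{w=0}^Wg_i^w(s^w)\le g_i(s).\tag{2.5}$$
Indeed, the left-hand side is the integral of the nonnegative nonincreasing function $g_i'$ over a set of measure at most $s$. Equality holds when the ranges are filled in order, i.e. for
$$s^0=\min(s,T_0),\qquad s^w=\max\big(0,\ \min(s,T_w)-T_{w-1}\big).\tag{2.6}$$

### 2.5 An approximation of the lowest range

Let $x,v\in\mathbb R^M$ with $v$ nonincreasing. We write $x\preceq v$ if, for every $k$, the sum of the $k$ largest components of $x$ is at most $v_1+\dots+v_k$. We need two known facts.

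**(M1)** The relation $x\preceq v$ holds if and only if $x\le w$ for some convex combination $w$ of permutations of $v$ [MOA11].

**(M2)** The polyhedron $\{(x,v)\mid v\text{ nonincreasing},\ x\preceq v\}$ has size $\mathcal O(M\log M)$ for $M\ge2$.

The second fact follows from (M1) and Goemans' formulation of the permutahedron [Goe15], which we recall. Take a sorting network with $\mathcal O(M\log M)$ comparators [AKS83]. Replace each comparator $(a,b)\mapsto(a',b')$ by
$$a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b.$$
These constraints make $(a,b)$ a convex combination of $(a',b')$ and $(b',a')$, and every true run of the network satisfies them. The inputs compatible with a nonincreasing output $v$ are thus exactly the convex combinations of the permutations of $v$. The whole system is linear in $v$.

As in [BTN01] and [Gli00, Section 2.7], we halve the number of variables at each stage and require more accuracy from the later stages. The compression of sorted lists used at each stage is familiar from quantile summaries [MP80].

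**Lemma 2.2.** *Let $p$ be a family of $N$ piecewise linear profiles with at most $L\ge2$ pieces each, of which at most $\tau$ are distinct. There is a polyhedron $P$ with $E(p)\subseteq P\subseteq E(e^\eta p)$ whose size is at most*
$$\mathcal O\Big(N\log\frac1\eta\Big)+\tau\exp\Big(\mathcal O\Big(\log^2\frac L\eta\Big)\Big).$$

*Proof.* We first describe one stage, with accuracy $\delta\le\eta$. Let $M=\lceil\delta^{-2}\rceil$. Cut $\{1,\dots,M\}$ into intervals $I_b=\{t_{b-1}+1,\dots,t_b\}$, $1\le b\le d$, where
$$t_0=0,\qquad t_b=\min\big(M,\ t_{b-1}+\max(1,\lfloor\delta t_{b-1}\rfloor)\big).$$
Until $M$ is reached we have $t_b\ge(1+\frac\delta2)t_{b-1}$. Hence $d=\mathcal O(\frac1\delta\log\frac1\delta)\le M/2$. For $z\in\mathbb R^d$, let $\hat z\in\mathbb R^M$ be the vector equal to $z_b$ on $I_b$.

Consider a *pack* of $M$ variables $x\in\mathbb R^M$ sharing a profile $h$. We replace it by $d$ variables $z_b$ with profiles $s\mapsto h(s/|I_b|)$, and impose
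$$\hat z\text{ nonincreasing},\qquad x\preceq(1+\delta)\hat z.\tag{2.7}$$

This replacement is a relaxation. Suppose $x_i\le u_i=h(s_i)$, with the indices ordered so that $u$ is nonincreasing, and let $z_b$ be the average of $u$ on $I_b$. By concavity, the budget $\sum_{i\in I_b}s_i$ is sufficient for $z_b$. The partial sums $U(k)$ of $u$ and $Z(k)$ of $\hat z$ agree at every $t_b$. If $k\in I_b$ and $|I_b|>1$, then $k\le(1+\delta)t_{b-1}$, so
$$U(k)\le\frac k{t_{b-1}}U(t_{b-1})\le(1+\delta)Z(k).$$
Thus (2.7) holds.

The replacement loses at most a factor $1+\delta$. Suppose (2.7) holds and $z_b\le\rho\,h(s_b'/|I_b|)$ for some $\rho\ge1$. Sharing $s'_b$ equally within $I_b$ gives $(\hat z,\sum_bs_b')\in E(\rho h,\dots,\rho h)$. This set is convex, and it is preserved by permuting or decreasing its first $M$ coordinates. By (M1),
$$\Big(x,\sum_bs'_b\Big)\in E\big((1+\delta)\rho h,\dots,(1+\delta)\rho h\big).$$

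We now perform stages $k=1,\dots,\lceil\log_2L\rceil$ with $\delta_k=2^{-k}\eta$ and corresponding pack sizes $M_k$. At each stage, the variables with a given profile are divided into packs. The fewer than $M_k$ variables left over are linearized directly and set aside, at a cost of $L+1$ inequalities each. The variables remaining after the last stage are also linearized directly. One further inequality bounds by $r$ the sum of the budgets of all directly linearized variables. The total loss is $\prod_k(1+\delta_k)\le e^\eta$.

At most $N/2^k$ variables remain after stage $k$. By (M2), the constraints (2.7) cost
$$\sum_k\mathcal O\Big(N2^{-k}\Big(k+\log\frac1\eta\Big)\Big)=\mathcal O\Big(N\log\frac1\eta\Big),$$
and the final variables cost $\mathcal O(N)$. Stage $k$ multiplies the number of distinct profiles by at most $M_k$, so it sets aside at most $\tau M_1\cdots M_k$ variables. Since $M_k=\mathcal O((L/\eta)^2)$, these account for the second term of the bound. □

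**Corollary 2.1.** *Under (2.3), there is a polyhedron $P^0$ of size $\mathcal O(N\log\frac1\eta)$ such that*
$$E(g^0)\subseteq P^0\subseteq E(\rho g^0),\qquad\rho=(1+\eta)^2e^\eta.$$

*Proof.* Let $J=\lceil\log_2(T_0/t_*)\rceil$. We have $J\le\log_2(4N^\gamma/\eta)\le2\gamma\log_2N$. The profiles $t\mapsto g_i^0(t_*t)/g_i(t_*)$ are equal to $t$ on $[0,1]$ and constant beyond $2^J$. Lemma 2.1 divides them into at most $N^{1/4}$ classes.

Choosing a representative in each class, we obtain profiles $p_i$ with $g_i^0\le p_i\le(1+\eta)^2g_i^0$, such that at most $N^{1/4}$ of the profiles $p_i/g_i(t_*)$ are distinct. Rescale the variables and apply Lemma 2.2.

Assumption (2.3) gives $\log N\ge\eta^{-1/2}$, so $\log(L/\eta)=\mathcal O(\log\log N)$. The second term in the size is therefore $N^{1/4}\exp(\mathcal O((\log\log N)^2))=\mathcal O(N)$. □

### 2.6 An approximation of the higher ranges

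On the higher ranges there are too many shapes to guarantee any repetition, and a different mechanism is needed. Fix $1\le w\le W$ and write
$$T=T_{w-1},\qquad R=T_w/T\le T^{1/16},\qquad h_i(\sigma)=\frac{g_i^w(T\sigma)}{g_i(T)}.$$
Recall that $\eta^{-100}\le T<N$.

The profile $h_i$ vanishes at 0, is linear on $[0,\eta]$ and is constant beyond $R-1$. By (2.1), its slopes lie in $[0,1]$. Listing its pieces, we can write
$$h_i(\sigma)=\min_{1\le b\le L'}(a_{ib}+c_{ib}\sigma),\qquad0\le a_{ib}\le R,\quad0\le c_{ib}\le1,$$
with $L'\le\frac1\eta\log_2T$. We also set
$$k=\lceil2N/T\rceil,\qquad D=\lceil T^{1/4}\rceil,\qquad B=\lceil NT^{-1/3}\rceil.$$
If the total budget is at most $2N$, then at most $k$ variables receive more than $T$.

Inequalities will be summed along a lossless expander. The next lemma is a standard random construction. The unique-neighbour argument that follows it is adapted from work on set membership and sparse recovery [BMRV02, BGI+08].

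**Lemma 2.3.** *One can place each index $1\le i\le N$ in exactly $D$ out of $DB$ buckets so that the set $\Gamma(S)$ of buckets meeting $S$ satisfies*
$$|\Gamma(S)|\ge(D-3)|S|\qquad\text{whenever }|S|\le2k.\tag{2.8}$$

*Proof.* Take $D$ rows of $B$ buckets. Place each index in one bucket of each row, uniformly and independently. For a set of $s$ indices, reveal its $Ds$ placements one at a time. Each one hits a bucket already used with conditional probability at most $s/B$. So (2.8) fails for this set with probability at most
$$\binom{Ds}{3s}(s/B)^{3s}\le(Ds/B)^{3s}.$$
There are at most $(eN/s)^s$ such sets. For $s\le2k\le6N/T$ we have
$$\frac{eN}s\Big(\frac{Ds}B\Big)^3\le288e\,T^{-1/4}\le\frac13.$$
The total probability of failure is at most $\sum_{s\ge1}3^{-s}<1$. □

Introduce variables $(y,\sigma,\lambda)\in\mathbb R^{3N}$, where $\lambda_i$ is meant to indicate whether variable $i$ reaches the present range. Consider the linear forms
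$$e_{ib}=a_{ib}\lambda_i+c_{ib}\sigma_i-y_i,$$
which are the slacks of the homogenized tangent inequalities. We define the polyhedron $P^w$ by
$$\begin{aligned}
&0\le y_i\le h_i(R),\quad y_i\le h_i'(0)\sigma_i,\quad0\le\sigma_i\le R\lambda_i,\quad\lambda_i\le1&&\text{for all }i,\\
&\textstyle\sum_i\lambda_i\le k,\\
&\textstyle\sum_{i\in\mathcal B}e_{ib}\ge0&&\text{for all buckets }\mathcal B\text{ and all }b.
\end{aligned}\tag{2.9}$$
The last line contains $DBL'\le4NT^{-1/12}\,T^{1/100}\log_2T\le N$ inequalities. Hence $P^w$ has size at most $7N+1$.

**Lemma 2.4.** *The polyhedron $P^w$ has the following properties.*

a. *If $\sigma\in[0,R]^N$ has at most $k$ nonzero components and $y_i=h_i(\sigma_i)$ for all $i$, then $(y,\sigma,\lambda)\in P^w$ for some $\lambda$.*

b. *If $(y,\sigma,\lambda)\in P^w$, there is $\tilde\sigma\ge\sigma$ with $T\sum_i(\tilde\sigma_i-\sigma_i)\le\eta^2N$ such that, for each $i$,*
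$$y_i\le h_i(\tilde\sigma_i)\qquad\text{or}\qquad\big(\tilde\sigma_i\ge\eta\ \text{ and }\ y_i\le h_i(\tilde\sigma_i)+\eta^3\big).$$

*Proof.* For a, let $\lambda$ be the indicator vector of the support of $\sigma$. Every $e_{ib}$ is then nonnegative, and the other constraints are immediate.

For b, call an index $j$ *bad* if $y_j>h_j(\sigma_j)+\eta^3$. For such an index, choose a piece $b$ that attains $h_j(\sigma_j)$. Since $\lambda_j\le1$ and $a_{jb}\ge0$, we have $e_{jb}<-\eta^3$. On the other hand, the first line of (2.9) gives $e_{ib}\le2R\lambda_i$ for every $i$. Each bucket $\mathcal B$ containing $j$ therefore satisfies
$$\sum_{i\in\mathcal B\setminus\{j\}}\lambda_i\ge\frac{\eta^3}{2R}.\tag{2.10}$$

Let $Z$ be any set of at most $k$ bad indices. For $i\notin Z$, let $n_i$ be the number of buckets of $\Gamma(Z)$ containing $i$. By (2.8), at least $2|\Gamma(Z)|-D|Z|\ge(D-6)|Z|$ buckets contain exactly one element of $Z$. Summing (2.10) over them gives
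$$(D-6)\,|Z|\,\frac{\eta^3}{2R}\le\sum_{i\notin Z}\lambda_in_i.\tag{2.11}$$

Since $0\le\lambda_i\le1$ and $\sum_i\lambda_i\le k$, the right-hand side is at most $\sum_{i\in S}n_i$ for some set $S$ of at most $k$ indices outside $Z$. Applying (2.8) to $S\cup Z$, we find
$$(D-3)(|S|+|Z|)\le|\Gamma(S\cup Z)|\le D|Z|+\sum_{i\in S}(D-n_i),$$
so $\sum_{i\in S}n_i\le6k$. We have $D-6\ge D/2$ and $R^2/D\le T^{-1/8}\le\eta^{12}$. Thus (2.11) yields
$$|Z|\le\frac{24Rk}{D\eta^3}\le\frac{24\eta^9k}R<k.$$
There is consequently no set of $k$ bad indices, and this bound applies to the set of all bad indices.

Put $\tilde\sigma_i=R$ if $i$ is bad and $\tilde\sigma_i=\sigma_i$ otherwise. Then
$$T\sum_i(\tilde\sigma_i-\sigma_i)\le24\eta^9kT\le72\eta^9N\le\eta^2N.$$
A bad index satisfies $y_i\le h_i(R)=h_i(\tilde\sigma_i)$. An index with $\sigma_i<\eta$ satisfies $y_i\le h_i'(0)\sigma_i=h_i(\sigma_i)$. Every other index satisfies the second alternative. □

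### 2.7 An approximation of $K$

It remains to let the ranges share one budget.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for $0<\epsilon\le\frac12$ and $n\ge(1/\epsilon)^{C/\sqrt\epsilon}$, every separable set in $\mathbb R^n$ has an $\epsilon$-approximation of size at most*
$$Cn\log\frac1\epsilon.$$

*Proof.* Take $\eta=c\epsilon$ for a small absolute constant $c\le\frac18$. If $C$ is large enough, (2.3) holds. Let $Q$ be the set of $u\in\mathbb R^N$ for which there exist $(x^0,r^0)\in P^0$ and $(y^w,\sigma^w,\lambda^w)\in P^w$, $1\le w\le W$, such that
$$0\le u_i\le x_i^0+\sum_{w=1}^Wg_i(T_{w-1})\,y_i^w\quad\forall i,\qquad r^0+\sum_{w=1}^WT_{w-1}\sum_i\sigma_i^w\le(1+2\eta)N.$$
By Corollary 2.1 and (2.4), $Q$ has size $\mathcal O(N\log\frac1\eta)$. We show that $K^+\subseteq Q\subseteq(1+\epsilon)K^+$.

Let $u\in K^+$. By (2.2), there is $s\ge0$ with $u_i\le g_i(s_i)$ and $\sum_is_i\le(1+2\eta)N$. Split each $s_i$ according to (2.6), and take
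$$x_i^0=g_i^0(s_i^0),\qquad r^0=\sum_is_i^0,\qquad\sigma_i^w=\frac{s_i^w}{T_{w-1}},\qquad y_i^w=\frac{g_i^w(s_i^w)}{g_i(T_{w-1})}.$$
At most $2N/T_{w-1}$ components of $\sigma^w$ are nonzero, so Lemma 2.4a applies. The equality case of (2.5) then gives $u\in Q$.

Conversely, let $u\in Q$. Corollary 2.1 provides $s^0\ge0$ with $\sum_is_i^0\le r^0$ and $x_i^0\le\rho g_i^0(s_i^0)$. For each $w\ge1$, take $\tilde\sigma^w$ from Lemma 2.4b and put $s_i^w=T_{w-1}\tilde\sigma_i^w$. The totals $s_i=\sum_{w=0}^Ws_i^w$ satisfy
$$\sum_is_i\le(1+2\eta+W\eta^2)N\le(1+3\eta)N.$$

In the second alternative of Lemma 2.4b we have $s_i\ge\eta T_{w-1}$, hence $\eta\,g_i(T_{w-1})\le g_i(s_i)$ by (2.1). In both alternatives, therefore,
$$g_i(T_{w-1})\,y_i^w\le g_i^w(s_i^w)+\eta^2g_i(s_i).$$
Summing over $w$ and using (2.4), (2.5), (2.2) and (2.1), we obtain
$$u_i\le(\rho+\eta)\,g_i(s_i)\le(\rho+\eta)(1+3\eta)\,G_i\Big(\frac{s_i}{1+3\eta}\Big).$$
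The budgets $s_i/(1+3\eta)$ sum to at most $N$, and $(\rho+\eta)(1+3\eta)\le1+8\eta\le1+\epsilon$. Thus $u\in(1+\epsilon)K^+$. The image of $Q$ under $(u^+,u^-)\mapsto u^+-u^-$ is the required approximation. □

The Euclidean ball is separable, so the lower bound of [BTN01] shows that the order in Theorem 2.1 cannot be improved. For $n$ below the threshold, we can fall back on Section 2.2. This gives, in every dimension, size at most
$$\mathcal O\Big(n\log\frac1\epsilon\Big)+(1/\epsilon)^{\mathcal O(1/\sqrt\epsilon)}.$$

Multiplying all constant terms by a new variable $r\ge0$ turns an approximation of a unit ball into an approximation of the cone $\{(r,x)\mid\|x\|\le r\}$. Under the condition on $n$ in Theorem 2.1, the order of size in [Gli00, Theorem 2.4] therefore holds for the cone of every Musielak–Orlicz norm.

## 3 Limits of the approximation

We now show that the assumption of high dimension cannot simply be dropped, and that separability cannot be replaced by symmetry in the coordinates.

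### 3.1 A counting argument

Counting was used to bound the size of extended formulations in [Rot13, FRT12]. The version below follows the method of Goldberg and Jerrum [GJ95]. It relies on Warren's bound, in the form given in [Mat02, Theorem 6.2.1]: if $s\ge\nu\ge2$, then $s$ real polynomials of degree at most $d$ in $\nu$ variables realize at most $(50ds/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

**Lemma 3.1.** *Let $v_1,\dots,v_p\in\mathbb R^n$ be Euclidean unit vectors. For each $A\subseteq\{1,\dots,p\}$, let $K_A$ be a convex set containing $0$ and all $v_a$ with $a\in A$. Suppose that $v_b^Tx\le1-2\epsilon$ for all $x\in K_A$ and $b\notin A$. Then, for some $A$, every $\epsilon$-approximation of $K_A$ has size at least $c_0p^{1/3}-n$, where $c_0>0$ is an absolute constant.*

*Proof.* Since $(1+\epsilon)(1-2\epsilon)<1$, an $\epsilon$-approximation of $K_A$ contains $v_a$ exactly when $a\in A$. Suppose that every $K_A$ has one of size at most $m$, and let $d=m+n$.

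After introducing slack variables and eliminating the auxiliary ones, a polyhedron of size at most $m$ can be written with $d$ equalities as
$$\{x\mid\exists z\in\mathbb R^m_+:\ Fx+Hz=h\}.$$
This description has $\nu=d(d+1)$ real parameters. The point $v_a$ belongs to the polyhedron if and only if $h-Fv_a$ lies in the cone generated by the columns of $H$.

By Carathéodory's theorem and Cramer's rule, this condition is determined by the signs of the square minors of the matrix $(H,\ h-Fv_a)$. There are at most $4^d$ such minors, each of degree at most $d$ in the parameters. Warren's bound gives
$$2^p\le(50\,p\,4^d)^{d(d+1)}.$$
Hence $p\le d(d+1)(2d+6+\log_2p)$, which implies $p=\mathcal O(d^3)$. □

### 3.2 Separable sets in low dimension

**Theorem 3.1.** *There are absolute constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge2$, some separable set in $\mathbb R^n$ has no $\epsilon$-approximation of size less than $c\epsilon^{-1/6}$.*

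*Proof.* It is enough to treat $n=2$, since further variables can be fixed at zero. Let
$$v_a=\big(\sin(3a\sqrt\epsilon),\ \cos(3a\sqrt\epsilon)\big),\qquad1\le a\le p=\lfloor1/(2\sqrt\epsilon)\rfloor.$$
Let $K_A$ be the convex hull of $(0,\pm1)$ and of all sign changes of the points $v_a$, $a\in A$.

This set has the form $\{f(x_1)+|x_2|\le1\}$, where the graph of $1-f$ is its upper boundary and $f=+\infty$ outside its projection on the first axis. It is therefore separable. Since $\cos(3\sqrt\epsilon)\le1-2\epsilon$, Lemma 3.1 applies. □

In particular, the conclusion of Theorem 2.1 fails for $2\le n\le\epsilon^{-1/7}$ when $\epsilon$ is small.

### 3.3 Symmetric norms

The unit ball of a symmetric norm can be folded onto the cone of nonnegative nonincreasing vectors at a cost of $\mathcal O(n\log n)$ inequalities. That cone still contains many well-separated directions, and they determine the size of the approximation.

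**Theorem 3.2.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$.*

a. *The unit ball of some symmetric norm on $\mathbb R^n$ has no $\epsilon$-approximation of size less than $n^{c/\sqrt\epsilon}$.*

b. *The unit ball of every symmetric norm on $\mathbb R^n$ has an $\epsilon$-approximation of size at most $n^{C/\sqrt\epsilon}$.*

*Proof.* We begin with a. Let $q$ be the power of two with $\frac1{32\sqrt\epsilon}<q\le\frac1{16\sqrt\epsilon}$. Consider the integers $j$ with $q\le2^j\le\frac{n+1}2$. Their number $J$ is at least $\frac12\log_2n$, because $q\le\sqrt n/16$.

Starting from the first coordinate, lay out consecutive blocks of lengths $2^j$ in increasing order. Cut each block into $q$ equal parts, numbered $t=0,\dots,q-1$. For $\omega\in\{0,1\}^{J\times q}$, let $x^\omega\in\mathbb R^n$ take the value
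$$2^{-j/2}\Big(1-\frac{t+\omega_{jt}}{4q}\Big)$$
on part $t$ of block $j$, and the value 0 after the last block. This vector is nonincreasing, since $\frac34>2^{-1/2}$. Moreover,
$$\|x^\omega\|_2^2\le J,\qquad16q^3\|x^\omega\|_2^2\in\mathbb N,\qquad\|x^\omega-x^{\omega'}\|_2^2=\frac{d_H(\omega,\omega')}{16q^3},$$
where $d_H$ is the Hamming distance.

By Hoeffding's inequality, a Hamming ball of radius $Jq/4$ contains at most a fraction $e^{-Jq/8}$ of all words. We can therefore choose greedily at least $e^{Jq/8}$ words at mutual distances at least $Jq/4$. Among the corresponding vectors,
$$p\ge\frac{e^{Jq/8}}{16q^3J}\ge n^{q/16-3}$$
have the same Euclidean norm. After normalization they become unit vectors $v_1,\dots,v_p$ with
$$v_a^Tv_b\le1-\frac1{128q^2}\le1-2\epsilon\qquad(a\ne b).$$

Let $K_A$ be the convex hull of the Euclidean ball of radius $1-2\epsilon$ and of all signed permutations of the vectors $v_a$, $a\in A$. It is the unit ball of a symmetric norm. Since all the $v_a$ are nonnegative and nonincreasing, the rearrangement inequality gives $v_b^Tx\le1-2\epsilon$ on $K_A$ for $b\notin A$. Lemma 3.1 gives the lower bound $c_0n^{q/48-1}-n$, which is at least $n^{c/\sqrt\epsilon}$ for suitable $c$ and $\epsilon_0$.

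For b, normalize the norm so that the coordinate vectors have norm 1, and let $\eta=\epsilon/3$. Let $x$ be nonnegative and nonincreasing with $\|x\|=1$, so that $\frac1n\le x_1\le1$. The piecewise linear interpolation $X$ of its partial sums, extended by a constant beyond $n$, is a profile with $X(1)=x_1$.

Classify these vectors according to $\lfloor\log_{1+\eta}x_1\rfloor$ and to the class of $X/x_1$ in Lemma 2.1, taken with $J=\lceil\log_2n\rceil$. There are $n^{\mathcal O(1/\sqrt\epsilon)}$ classes. Let $V$ contain one vector from each. Every such $x$ satisfies $x\preceq(1+\eta)^2v$ for some $v\in V$. Hence
$$P=\big\{x\ \big|\ \exists u\in\mathbb R^n,\ v\in\operatorname{conv}V:\ -u\le x\le u,\ \ u\preceq(1+\eta)^2v\big\}$$
contains the unit ball.

A symmetric norm is nondecreasing in the absolute values of the coordinates. By (M1), every point of $P$ thus has norm at most $(1+\eta)^2\le1+\epsilon$. By (M2), $P$ has size at most $|V|+\mathcal O(n\log n)$. □

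## 4 Concluding remarks

Table 1 places these results next to the known bound for the Euclidean ball.

*Table 1: Worst-case size of the smallest $\epsilon$-approximation, for small $\epsilon$.*

| Class | Dimension | Size | Source |
|---|---|---|---|
| Euclidean ball | $n\ge2$ | $\Theta(n\log\frac1\epsilon)$ | [BTN01, Gli00] |
| Separable sets | $n\ge(1/\epsilon)^{C/\sqrt\epsilon}$ | $\Theta(n\log\frac1\epsilon)$ | Theorem 2.1 |
| Separable sets | $n\ge2$ | $\Omega(\epsilon^{-1/6})$ | Theorem 3.1 |
| Symmetric norms | $n\ge1/\epsilon$ | $n^{\Theta(1/\sqrt\epsilon)}$ | Theorem 3.2 |

In sufficiently high dimension, the Euclidean ball is thus, up to a constant factor, the hardest separable set to linearize.

Theorem 2.1 bounds only the number of inequalities. Its constants are large, the buckets are obtained by a random choice, and the aggregated inequalities have many nonzero coefficients. We make no claim about computing times. The theorem also says nothing about the planar $p$-norm ball mentioned in [Gli00], since its savings come from treating many terms together.

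The main question left open is the true threshold on the dimension. Theorem 3.1 shows that it is at least a power of $\frac1\epsilon$, whereas our proof needs $(1/\epsilon)^{\mathcal O(1/\sqrt\epsilon)}$. This requirement arises only on the lowest range, where we need the shapes of the functions to repeat. A polynomial threshold would follow from an equally economical way of sharing inequalities between different functions when most variables are active.
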